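# A Short Proof of the Measurement Bounds for n-ℓ₁ Minimization Via Clipping

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work revisits the theorem of Luong, Deligiannis, Seiler, Forchhammer, and Kaup on the number of Gaussian measurements that suffice for compressive online robust principal component analysis. We give a short proof of both its cases, with the original success probabilities and error bound. The proof first merges all priors into one inequality. It then bounds the Gaussian width by clipping a single Gaussian vector, and treats static and slowly-changing backgrounds together. It needs no subdifferential calculus, polar cones, or auxiliary tail lemmas. The resulting bound is also sharper: the constants 7/5 and 3/2 become 5/4 and 1, and priors on opposite sides of the signal cancel in the leading term.**

***Index Terms*—Robust PCA, compressed sensing, prior information, Gaussian width, measurement bound.**

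ROBUST principal component analysis (RPCA) [1] splits data into a low-rank part and a sparse part, such as the background and foreground of a video. Luong *et al.* [2] introduced a compressive online version, CORPCA, which handles one frame at a time and uses earlier foregrounds as priors. Their main result, [2, Theorem III.1], states how many measurements per frame suffice.

**Problem definition.** We fix a time instance and omit its index. A foreground $\boldsymbol x\in\mathbb R^n$ and a background $\boldsymbol v\in\mathbb R^n$ are observed through $\boldsymbol y=\boldsymbol\Phi(\boldsymbol x+\boldsymbol v)$, where $\boldsymbol\Phi\in\mathbb R^{m\times n}$ is Gaussian. Given priors $\boldsymbol z_1,\dots,\boldsymbol z_J$ and $\boldsymbol z_0=\boldsymbol 0$, the n-$\ell_1$ function is

$$g(\boldsymbol x')=\sum_{j=0}^J\beta_j\sum_{i=1}^n w_{ji}\,|x_i'-z_{ji}|,\tag{1}$$

with positive weights and $\sum_j\beta_j=1$. Given also a background prior $\boldsymbol B$, CORPCA considers

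$$\min_{\boldsymbol x',\boldsymbol v'}\ \tfrac12\|\boldsymbol\Phi(\boldsymbol x'+\boldsymbol v')-\boldsymbol y\|_2^2+\lambda\mu\, g(\boldsymbol x')+\mu\big\|[\boldsymbol B\ \ \boldsymbol v']\big\|_*.\tag{2}$$

The question is how large $m$ must be for the minimization of $g$ to recover $\boldsymbol x$.

**Relation to prior work.** Gordon's inequality [4] reduces such questions to bounding a Gaussian width, an approach brought to sparse recovery in [5]. The studies in [6], [7] bound the width by duality. For an $s$-sparse signal and the $\ell_1$ norm, [7] stated the bound $2s\log(n/s)+\frac54s$ on the squared width. Mota *et al.* [8] found an error in that calculation, replaced $5/4$ by $7/5$, and extended the analysis to one prior. The shorter $\ell_1$ calculations in [9, Proposition 9.24] and [10, Section 4.3] give the constant $2$, which is too large for the theorem of [2]. Multiple priors with a different normalization of the weights were treated in [11].

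The only earlier proof of the theorem that we know is the one in [2] and its preprint [3]. It combines the recovery and duality results of [7], a distance computation for the subdifferential of each term of $g$, and two analytic inequalities from [8].

**Contributions.** We keep the reduction to Gaussian width and replace the remaining machinery with one Cauchy–Schwarz step and a one-line integral estimate. No result of [2], [7], or [8] is used. For completeness we also prove the case of Gordon's inequality that we need, so only Gaussian concentration and integration by parts are taken as known.

Several ingredients have precedents. Clipping and the choice of threshold underlie the dual vectors of [6], [7]. Coordinatewise sums over the priors appear in [11], and cancellation between priors appears in [8], [11]. Shifting the Gaussian integral is a standard device, used for example in [9]. We retain a factor that is normally discarded after this shift, which gives a better constant with less work.

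**Outline.** Section I collects the Gaussian facts, Section II states the theorem and compares the proofs, and Section III concludes. The proofs are in the appendices.

## I. Background

Let $\boldsymbol\gamma\in\mathbb R^n$ and $\boldsymbol G\in\mathbb R^{m\times n}$ have i.i.d. standard normal entries. The expected length of a standard normal vector in $\mathbb R^m$ is $\lambda_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$. With $\lambda_0=0$, we have

$$\lambda_m^2>\lambda_m\lambda_{m-1}=m-1.\tag{3}$$

The Gaussian width of a nonempty set $T$ of unit vectors is $\omega(T)=\mathbb E\sup_{\boldsymbol h\in T}\langle\boldsymbol\gamma,\boldsymbol h\rangle\ge0$. Put $f(\boldsymbol G)=\inf_{\boldsymbol h\in T}\|\boldsymbol G\boldsymbol h\|_2$. Gordon's inequality [4], proved in Appendix B, reads

$$\mathbb Ef\ge\lambda_m-\omega(T).\tag{4}$$

Gaussian concentration [12, Theorem 5.5] states that $\mathbb Ee^{\theta(\mathbb Ef-f)}\le e^{\theta^2/2}$ for every 1-Lipschitz function $f$ of a standard normal vector. Our $f$ is 1-Lipschitz in the Frobenius norm. Hence, for $\theta>0$, Markov's inequality and (4) give

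$$\Pr\{f(\boldsymbol G)>\lambda_m-\omega(T)-\theta\}>1-e^{-\theta^2/2}.\tag{5}$$

Markov's inequality is strict here because the exponential is positive and $\Pr\{\mathbb Ef-f<\theta\}>0$.

## II. Recovery with Multiple Priors

### A. Problem Statement

As in [2, Theorem III.1 and footnote 5], the weights are evaluated at the true signal. For a fixed $\epsilon>0$,

$$w_{ji}=\frac{\eta_j}{|x_i-z_{ji}|+\epsilon},\qquad \eta_j=\frac{n}{\sum_l(|x_l-z_{jl}|+\epsilon)^{-1}},\tag{6}$$

and $\beta_j$ is proportional to $(\sum_iw_{ji}|x_i-z_{ji}|+\epsilon)^{-1}$. With $s_j=\|\boldsymbol x-\boldsymbol z_j\|_0$, define

$$\hat\eta=\min_j\eta_j,\qquad \bar s=\sum_{j}\beta_js_j,\qquad \alpha=\frac{\epsilon^2}{\hat\eta^2}\sum_j\beta_j\sum_{i:\,x_i\ne z_{ji}}w_{ji}^2.$$

From now on, $T$ is the set of unit descent directions,

$$T=\{\boldsymbol h/\|\boldsymbol h\|_2:\ \boldsymbol h\ne\boldsymbol 0,\ g(\boldsymbol x+\boldsymbol h)\le g(\boldsymbol x)\},$$

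and $\omega(\boldsymbol x)=\omega(T)$. We set $\omega(\emptyset)=0$ and $0\log(n/0)=0$.

The guarantees in [2] are deduced from [7, Corollary 3.3] and inherit two conventions from it, which we make explicit. First, the entries of $\boldsymbol\Phi$ have variance $1/m$; we allow any variance at least $1/m$. Second, recovery refers to the constrained form of (2): given the background estimate $\hat{\boldsymbol v}$,

$$\hat{\boldsymbol x}\in\arg\min_{\boldsymbol x'}\ g(\boldsymbol x')\quad\text{s.t.}\quad\|\boldsymbol\Phi(\boldsymbol x'+\hat{\boldsymbol v})-\boldsymbol y\|_2\le\sigma.\tag{7}$$

Every minimizer $(\hat{\boldsymbol x},\hat{\boldsymbol v})$ of (2) with residual norm $\sigma$ satisfies (7). A static background is known, so in that case $\hat{\boldsymbol v}=\boldsymbol v$ and $\sigma=0$.

Some link between $\sigma$ and the tuning parameters is unavoidable. If $\boldsymbol B=\boldsymbol 0$, $\boldsymbol v=\boldsymbol 0$, and $\mu$ is large, then (2) returns $(\boldsymbol 0,\boldsymbol 0)$. The background is then exact, but the foreground is lost.

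### B. Performance Guarantees

Parts 1) and 2) below are [2, Theorem III.1]. The final assertion strengthens them in terms of the vector $\boldsymbol u$ with entries

$$u_i=\frac{\epsilon}{\hat\eta}\sum_j\beta_jw_{ji}\operatorname{sign}(x_i-z_{ji}),\qquad\operatorname{sign}(0)=0.$$

**Theorem II.1.** *Let $\boldsymbol\Phi$ have i.i.d. zero-mean Gaussian entries of variance at least $1/m$.*

1) *Let the background be static. If*

$$m\ge2\alpha\log\frac n{\bar s}+\frac75\bar s+1,\tag{8}$$

*then $\boldsymbol x$ is the unique solution of (7) with probability greater than $1-\exp(-\frac12[\lambda_m-\omega(\boldsymbol x)]^2)$.*

2) *Let $0<\rho<1$ and*

$$m\ge\frac{2\alpha}{\rho}\log\frac n{\bar s}+\frac7{5\rho}\bar s+\frac3{2\rho}.\tag{9}$$

*With probability greater than $1-\exp(-\frac12[\lambda_m-\omega(\boldsymbol x)-(1-\sqrt\rho)\sqrt m]^2)$, the following holds for all $\hat{\boldsymbol v}$ and $\sigma$ with $\|\boldsymbol\Phi(\hat{\boldsymbol v}-\boldsymbol v)\|_2\le\sigma$: every solution of (7) satisfies*

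$$\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le\frac{2\sigma}{1-\sqrt\rho}.$$

*Moreover, with $\rho=1$ in part 1), both conclusions hold under the weaker condition*

$$\rho m\ge2\|\boldsymbol u\|_2^2\log\frac n{\bar s}+\frac54\bar s+1.\tag{10}$$

*Proof:* See Appendix A. ∎

The gain in (10) can exceed a constant factor. If $J=1$ and $\boldsymbol z_1=2\boldsymbol x\neq\boldsymbol 0$, then $\boldsymbol u=\boldsymbol 0$. Thus $\frac54s_0+1$ measurements suffice in part 1), whereas (8) grows with $\log n$.

### C. Comparison of the Proofs

Both proofs rest on (5), which enters [2] through [7]. Table I lists what each needs beyond it.

TABLE I. Steps of the two proofs

| Step | Proof in [2] | Appendix A |
|---|---|---|
| Combining priors | Sum rule for subdifferentials and a distance inequality | Sum of scalar inequalities, (11) |
| Bounding the width | Conic duality from [7], then distances to $J+1$ subdifferentials | Cauchy–Schwarz for one explicit vector, (12) |
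| Obtaining the constant | Tail-integral and logarithmic inequalities from [8], and a monotonicity step | One line, (14) |
| Deducing recovery | Two cases imported from [7] | One argument for $0<\rho\le1$ |

## III. Conclusion

This paper gave a short proof of the CORPCA measurement bounds. All priors act through two vectors, one recording signed disagreement with the signal and the other recording exact agreement. After this reduction, one clipping argument yields both guarantees under a single, weaker condition.

## Appendix A: Proof of the Measurement Bounds

***Proof of Theorem II.1:*** Since $\sum_j\beta_j=1$, convexity of the square gives $\|\boldsymbol u\|_2^2\le\alpha$. It therefore suffices to assume (10) with $0<\rho\le1$.

In both parts $\boldsymbol x$ is feasible for (7). If $T$ is empty, then $\boldsymbol x$ is the unique minimizer of $g$ and we are done. This covers $\bar s=0$, so assume $T\neq\emptyset$ and $0<\bar s\le n$.

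*1) Merging the Priors:* Let $p_i=\sum_{j:\,z_{ji}=x_i}\beta_j$. Then $0\le p_i\le1$ and $\sum_ip_i=n-\bar s$.

For real $d$ and $h$, the increment $|d+h|-|d|$ is at least $h\operatorname{sign}(d)$, and it equals $|h|$ when $d=0$. By (6), $w_{ji}\ge\hat\eta/\epsilon$ whenever $z_{ji}=x_i$. Summing over the terms of (1) gives

$$\langle\boldsymbol u,\boldsymbol h\rangle+\sum_ip_i|h_i|\le\frac{\epsilon}{\hat\eta}\big(g(\boldsymbol x+\boldsymbol h)-g(\boldsymbol x)\big).\tag{11}$$

The left side is positively homogeneous in $\boldsymbol h$, so it is nonpositive on $T$.

*2) Bound Derivation:* Put $\tau=\sqrt{2\log(n/\bar s)}$ and let $c_i$ be $\gamma_i$ clipped to $[-\tau,\tau]$. For $\boldsymbol h\in T$, the first step and $|c_i|\le\tau$ give $\sum_i(\tau u_i+p_ic_i)h_i\le0$. Hence

$$\langle\boldsymbol\gamma,\boldsymbol h\rangle\le\sum_i(\gamma_i-p_ic_i-\tau u_i)h_i\le\Big(\sum_i(\gamma_i-p_ic_i-\tau u_i)^2\Big)^{1/2}.\tag{12}$$

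The variable $\gamma_i-p_ic_i$ has mean zero, and by convexity its square is at most $(1-p_i)\gamma_i^2+p_i(\gamma_i-c_i)^2$. Taking the supremum over $T$ in (12) and applying Jensen's inequality, we get

$$\omega(\boldsymbol x)^2\le\tau^2\|\boldsymbol u\|_2^2+\bar s+(n-\bar s)\,\mathbb E(\gamma_1-c_1)^2.\tag{13}$$

Since $1-e^{-a}\le\min(1,a)\le\sqrt a$ for $a\ge0$, we have

$$(n-\bar s)e^{-\tau^2/2}=\bar s\,(1-e^{-\tau^2/2})\le\bar s\tau/\sqrt2.$$

Using also $ae^{-a}\le1/e$, we find that the last term of (13) is

$$(n-\bar s)\sqrt{\frac2\pi}\int_0^\infty r^2e^{-(r+\tau)^2/2}\,dr\le\frac{\bar s}{\sqrt\pi}\int_0^\infty(\tau re^{-\tau r})\,re^{-r^2/2}\,dr\le\frac{\bar s}{e\sqrt\pi}<\frac{\bar s}4.\tag{14}$$

By (10), it follows that $\omega(\boldsymbol x)^2\le\rho m-1$.

*3) Recovery:* The function $\sqrt a-\sqrt{a-1}$ decreases for $a\ge1$, and $1\le\rho m\le m$. Together with (3), this gives

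$$\sqrt m-\lambda_m<\sqrt m-\sqrt{m-1}\le\sqrt{\rho m}-\sqrt{\rho m-1}\le\sqrt{\rho m}-\omega(\boldsymbol x).$$

Thus $\theta=\lambda_m-\omega(\boldsymbol x)-(1-\sqrt\rho)\sqrt m$ is positive. Write $\boldsymbol\Phi=\nu\boldsymbol G$ with $\nu\ge1/\sqrt m$. By (5), with probability greater than $1-e^{-\theta^2/2}$,

$$\inf_{\boldsymbol h\in T}\|\boldsymbol\Phi\boldsymbol h\|_2>1-\sqrt\rho.\tag{15}$$

Problem (7) has a solution because it is feasible and $g$ is coercive. On the event (15), let $\hat{\boldsymbol x}\ne\boldsymbol x$ be a solution. Then $g(\hat{\boldsymbol x})\le g(\boldsymbol x)$, so the direction of $\hat{\boldsymbol x}-\boldsymbol x$ lies in $T$. As both points are feasible,

$$(1-\sqrt\rho)\,\|\hat{\boldsymbol x}-\boldsymbol x\|_2<\|\boldsymbol\Phi(\hat{\boldsymbol x}-\boldsymbol x)\|_2\le2\sigma.$$

For $\rho<1$ this proves part 2). For $\rho=1$ and $\sigma=0$ it is a contradiction, which proves part 1). ∎

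*Remark.* With the background fixed at $\boldsymbol v$, any minimizer of (2) satisfies $g(\hat{\boldsymbol x})\le g(\boldsymbol x)$ and $\|\boldsymbol\Phi(\hat{\boldsymbol x}-\boldsymbol x)\|_2^2\le2\lambda\mu\,g(\boldsymbol x)$. On the event (15), the penalized solutions therefore converge to $\boldsymbol x$ as $\lambda\mu\to0$.

## Appendix B: Gordon's Inequality

A reader who takes (4) as known, as [2] does, can skip this appendix. We adapt Chatterjee's soft-maximum interpolation [13]; see [14] for general min–max comparisons.

**Supporting result.** Let $\boldsymbol X,\boldsymbol Y$ be independent centered Gaussian vectors with covariances $\boldsymbol\Sigma_X,\boldsymbol\Sigma_Y$. Let $F$ be smooth with bounded first and second derivatives. Differentiation in $t$ and Gaussian integration by parts give the standard identity [13, Section 2]

$$\mathbb EF(\boldsymbol X)-\mathbb EF(\boldsymbol Y)=\frac12\int_0^1\mathbb E\big\langle\boldsymbol\Sigma_X-\boldsymbol\Sigma_Y,\ \nabla^2F(\sqrt t\,\boldsymbol X+\sqrt{1-t}\,\boldsymbol Y)\big\rangle\,dt.\tag{16}$$

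***Proof of (4):*** By dominated convergence along increasing finite subsets with dense union, we may assume $T$ is finite. Take standard normal $\xi\in\mathbb R$ and $\boldsymbol\gamma'\in\mathbb R^m$, with $\boldsymbol G,\xi,\boldsymbol\gamma,\boldsymbol\gamma'$ independent. Let $\boldsymbol X$ and $\boldsymbol Y$ consist of the blocks

$$\boldsymbol X_{\boldsymbol h}=(\boldsymbol G\boldsymbol h,\ \xi),\qquad \boldsymbol Y_{\boldsymbol h}=(\boldsymbol\gamma',\ \langle\boldsymbol\gamma,\boldsymbol h\rangle),\qquad\boldsymbol h\in T.$$

The $(\boldsymbol h,\boldsymbol k)$ block of $\boldsymbol\Sigma_X-\boldsymbol\Sigma_Y$ is $(1-\langle\boldsymbol h,\boldsymbol k\rangle)\operatorname{diag}(-\mathbf I_m,1)$, which vanishes when $\boldsymbol h=\boldsymbol k$.

For $b>0$ and blocks $(\boldsymbol a_{\boldsymbol h},r_{\boldsymbol h})\in\mathbb R^m\times\mathbb R$, put

$$\phi_{\boldsymbol h}=\sqrt{\|\boldsymbol a_{\boldsymbol h}\|_2^2+b^{-2}}-r_{\boldsymbol h},\qquad F=-\frac1b\log\sum_{\boldsymbol h}e^{-b\phi_{\boldsymbol h}},\qquad\pi_{\boldsymbol h}=e^{b(F-\phi_{\boldsymbol h})}.$$

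The gradient of $\phi_{\boldsymbol h}$ in its own block is $(\boldsymbol d_{\boldsymbol h},-1)$ with $\|\boldsymbol d_{\boldsymbol h}\|_2\le1$. For $\boldsymbol h\ne\boldsymbol k$, the $(\boldsymbol h,\boldsymbol k)$ block of $\nabla^2F$ is $b\,\pi_{\boldsymbol h}\pi_{\boldsymbol k}\nabla\phi_{\boldsymbol h}\nabla\phi_{\boldsymbol k}^{\mathrm T}$. The inner product in (16) therefore equals

$$b\sum_{\boldsymbol h\ne\boldsymbol k}\pi_{\boldsymbol h}\pi_{\boldsymbol k}\,(1-\langle\boldsymbol h,\boldsymbol k\rangle)(1-\langle\boldsymbol d_{\boldsymbol h},\boldsymbol d_{\boldsymbol k}\rangle)\ge0,$$

so $\mathbb EF(\boldsymbol X)\ge\mathbb EF(\boldsymbol Y)$. Finally, $F$ differs from $\min_{\boldsymbol h}(\|\boldsymbol a_{\boldsymbol h}\|_2-r_{\boldsymbol h})$ by at most $(1+\log|T|)/b$. Letting $b\to\infty$ gives (4). ∎
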